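# Realizable Loss Functions for the Pricing of Bandwidth and Buffer

Claude

*Autonomous unpublished manuscript*

***Abstract*—Schemes that price bandwidth and buffer describe traffic by a convex function from these two resources to loss. We ask which convex functions actually arise from traffic. The setting is one fluid queue fed by a stationary, not necessarily ergodic, source with a given bound on its peak rate. For polyhedral functions with the natural boundary values, we prove that realizability is equivalent to the solvability of an explicit packing system. All other loss functions are limits of functions that pass this test. The condition is arithmetic: a one-parameter family of convex functions is realizable exactly at the integers, and recognizing polyhedral loss functions is NP-complete. We then derive an upper bound on loss at larger buffers from loss at smaller ones, and a linear program that finds the best loss guarantee implied by finitely many measurements, up to an additive tolerance in the data and the guarantee. Its size is polynomial in the number of measurements, the inverse tolerance, and the ratio of the buffer sizes. Finally, we show that neither resource need be demanded monotonically as the loss target changes.**

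***Index Terms*—Bandwidth–buffer tradeoff, convexity, fluid queue, measurement, pricing.**

## I. Introduction

THIS paper studies the traffic model on which the joint pricing of bandwidth and buffer rests. By a *loss function*, we mean the map from the bandwidth and buffer reserved for a stream to the rate at which the stream loses data. We call a function *realizable* if it is the loss function of some stationary stream.

Jin, Venkitachalam, and Jordan [1] build a pricing method that uses traffic only through such a function. An *arbitrager* buys the cheapest combination of bandwidth and buffer that meets a user's loss target. The function is assumed to be smooth, decreasing, and convex, and it may be obtained by measurement instead of from a model. Convexity is well founded, since Kumaran, Mandjes, and Stolyar [2] proved that fluid loss is always jointly convex in the two resources.

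Our question is the converse. Is convexity all that an arbitrager can know in advance? If so, convex interpolation would be the best possible use of measurements. We show that it is not, and we determine what else is true.

The answer has three parts. First, a piecewise linear convex function is realizable exactly when the slopes of its creases satisfy a packing condition. Second, the additional structure yields loss guarantees that convexity cannot, and the best guarantee can be approximated by linear programming. Third, the structure does not force both demands to fall when the permitted loss rises.

Throughout, we consider one link and treat a traffic class as one fluid source of bounded peak rate. The restrictions we prove apply in particular to aggregates of independent flows. The sources we construct may be nonergodic and need not be such aggregates.

Section II discusses earlier work. Section III sets up the model and expresses loss through a process in which steps of the traffic merge. Section IV proves the characterization and its consequences for integrality and complexity. Section V treats prediction from measurements, and Section VI treats the arbitrager's demand.

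## II. Related Work

Low and Varaiya [3] price bandwidth and buffer using burstiness curves, which describe the allocations that give zero loss. The model in [1] uses the whole loss function. The closest result to ours is the convexity theorem of [2]. We know of no earlier characterization of the convex functions that occur. Work on regulated traffic, e.g., [4], bounds overflow under leaky bucket constraints. Section V instead allows arbitrary loss measurements on a single stream.

Our starting point is a variational formula for loss. It is known in network calculus [5, Ch. 9], and its right-hand side is the upward truncated variation studied by Łochowski and Miłoś [6].

Our main tool comes from smoothing. The smoothest schedule permitted by a given buffer minimizes all convex functionals of the rate at once [7], [8]. In one dimension this schedule coincides with total variation denoising and with total variation flow [9], [8]. As the smoothing parameter grows, steps move linearly and merge, and they never split [10]–[12]. Lemmas 2 and 3 restate these known facts for queues, with short proofs. The first part of Theorem 3 is the familiar decrease of speed along a gradient flow [8, Th. 4.1].

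These papers start from a signal and compute its evolution. We solve an inverse problem: only the distribution of values is given at each stage, and the signal must be found or shown not to exist.

## III. The Loss Framework

### A. Traffic Model

A *source* is a stationary rate process $a(t)\in[0,1]$, $t\in\mathbb R$, with mean $m$. Formally, $A(t)=\int_0^t a$ is a random nondecreasing 1-Lipschitz function with stationary increments. A *periodic source* is a periodic function with a uniformly random phase. A *mixture* selects one source at random and uses it forever.

Write $c$ for bandwidth and $b$ for buffer. The fluid lost in $[0,T]$ by an initially empty queue is

$$\Lambda_T(c,b)=\sup\sum_i\left[\int_{I_i}(a(t)-c)\,dt-b\right],\tag{1}$$

where the supremum is over finite, possibly empty, families of nonoverlapping intervals in $[0,T]$. Indeed, the loss during any interval is at least its bracket. For $b>0$, equality is attained by taking, in each busy period with loss, the interval from its start to its last loss. For $b=0$, both sides equal $\int_0^T(a-c)^+$. We use (1) as a definition for all real $c$ and all bounded inputs.

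Cutting $[0,T]$ in two and treating the parts separately lowers (1) by an amount in $[0,b]$. Hence the *loss function* $\ell=\lim_T E\Lambda_T/T$ exists, and

$$0\le \ell(c,b)-E\Lambda_T(c,b)/T\le b/T.\tag{2}$$

For a source of period $T$, (2) also holds at each fixed phase. The loss probability used in [1] is $\ell/m$. Loss functions average under mixtures.

Call $f$ a *candidate* if it is continuous and convex on $\mathbb R\times[0,\infty)$, is nonincreasing in $b$, vanishes for $c\ge1$, and equals $m-c$ for $c\le0$, for some constant $m$. Every loss function is a candidate. Convexity, monotonicity, and the boundary values follow from (1). Continuity at $b=0$ holds because $\ell$ is 1-Lipschitz in $c$ and, as $b\downarrow0$,

$$\ell(c,b)\ge E\Lambda_1(c,b)\uparrow E(a(0)-c)^+=\ell(c,0).$$

*Lemma 1:*

1) Every sequence of loss functions has a subsequence that converges pointwise on $b>0$ to a loss function.
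2) Let $T=N\delta$. For every source there is a mixture of period-$T$ sources, each equal to 0 or 1 on each of $N$ slots of length $\delta$, whose loss function $\hat\ell$ satisfies

$$|\ell(c,b)-\hat\ell(c,b)|\le\delta/b+b/T\qquad(b>0).\tag{3}$$

*Proof:* It suffices to consider $0\le c\le1$. Only intervals of length at least $b$ can contribute positively to (1). Thus, if $A-\hat A$ has oscillation at most $\delta$ on $[0,T]$, the two values of $\Lambda_T$ differ by at most $\delta T/b$.

In particular, $\Lambda_T$ is continuous on the space of paths $A$, which is compact under locally uniform convergence. Any sequence of laws has a weakly convergent subsequence, and the limit has stationary increments. Since (2) is uniform over sources, part 1 follows.

For part 2, set $\hat A(i\delta)=\delta\lfloor A(i\delta)/\delta\rfloor$ and interpolate linearly. The slopes are 0 or 1, and $0\le A-\hat A<\delta$. Repeat these $N$ slots periodically and apply (2) to both sources. ■

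### B. Smoothing

An increase in buffer can be exchanged for a smoother input.

*Lemma 2:* Let $h\ge0$ and $u=a+hz'$, where $z$ is Lipschitz and $|z|\le\frac12$. Then

$$\Lambda^a_T(c,b+h)\le\Lambda^u_T(c,b).$$

If $u$ is a step function, with $z=\frac12$ at its upward jumps and $z=-\frac12$ at its downward jumps, then the two sides differ by at most $2h$.

*Proof:* We have $\int_s^t u=\int_s^t a+h(z(t)-z(s))\ge\int_s^t a-h$, which gives the inequality.

For a step function $u$, take any family in (1). Add the components of $\{u>c\}$ that it overlaps, join intervals that meet, and trim the ends on which $u\le c$. Its value does not decrease. Each remaining interval starts at an upward jump and ends at a downward jump, except possibly at $0$ and $T$. Hence $\int u=\int a-h$ on all but at most two intervals, and each exception costs at most $h$ per exceptional endpoint. ■

### C. Merge Trees

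We picture $c$ horizontally and call $b$ the *height*. A *block* $X$ has a width $w>0$, a volume $s$, and left and right signs $z^-,z^+\in\{\pm\frac12\}$. Its *level* at height $b$ is

$$x_X(b)=\frac{s+\sigma b}{w},\qquad \sigma=z^+-z^-.$$

It is a *peak* if $\sigma=-1$, a *valley* if $\sigma=1$, and a *ledge* if $\sigma=0$. The steps of a step function are blocks, with signs given by the directions of the jumps.

Blocks $Y,Z$ may *merge at height $\theta$* if $z_Y^+=z_Z^-$ and $x_Y(\theta)=x_Z(\theta)$. The result has the summed width and volume and the two outer signs. Thus $\sigma$ is additive, and the level is continuous through a merge.

A *merge tree* is a finite ordered binary tree of blocks with the following properties:

- Leaves are born at height 0 and have $0\le s\le w$.
- Every other node is born by merging its children, at a height no lower than their births.
- The root is a ledge.

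A node is *alive* from its birth up to, but excluding, its parent's birth. The root lives forever.

*Lemma 3:*

1) Every periodic step function with values in $[0,1]$, with any subdivision of its period into steps, is up to rotation the leaf sequence of a merge tree.
2) The periodic source formed by the leaves of a merge tree of total width $T$ has loss function

$$\ell(c,b)=\frac1T\sum_{X\text{ alive at }b}w_X\,(x_X(b)-c)^+.\tag{4}$$

3) If $\ell$ is any loss function and $b_0>0$, then $\ell(c,b_0+b)$ is a loss function.

*Proof:* For part 1, arrange the steps on a circle and give zero jumps arbitrary signs. Increase $b$, and merge neighbors whenever their levels agree. If at least two blocks remain and all jumps are nonzero, the highest block is a peak, and it descends toward neighbors that do not descend. Another merge therefore occurs. The last block is a ledge, and we cut the circle at its boundary.

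For part 2, let $u_b$ be the periodic step function given by the levels of the living blocks. At a boundary of sign $+\frac12$, the left block has $\sigma\ge0$ and the right block has $\sigma\le0$. The jump there is therefore continuous and nonincreasing in $b$. It is zero when the boundary disappears or the root is born, so it is nonnegative before then. The other sign is symmetric.

Between consecutive birth heights, apply Lemma 2 with $z$ the linear interpolation of the signs. This gives

$$\ell_{u_b}(c,h)=\ell(c,b+h).\tag{5}$$

Taking $h=0$ proves (4). Evaluating (4) at $c\le0$ and $c=1$ shows that $u_b\in[0,1]$.

Equation (5) proves part 3 for periodic step sources and their finite mixtures. Lemma 1 and continuity extend it to all sources. ■

## IV. Realizable Loss Functions

### A. The Packing System

A candidate $f$ is *polyhedral* if it is the maximum of finitely many affine functions. Its *cells* are the maximal two-dimensional regions on which it is affine. A *crease* is a common side of two cells, and a *vertex* is an endpoint of a crease with $b>0$. Having defined the vertices, we ignore horizontal creases.

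Each crease $e$ lies on a line $c=x_e(b)$ and stays within $0\le c\le1$. Its *mass* $p_e>0$ is the jump of $\partial f/\partial c$ across it. The heights of the vertices cut the half-plane into strips. On each closed strip,

$$f(c,b)=\sum_e p_e\,(x_e(b)-c)^+,\qquad\sum_ep_e=1,\tag{6}$$

where the sums run over the creases spanning the strip.

If $e$ is not vertical, call it *slanted* and write $x_e'=\sigma_e/w_e$, with $\sigma_e=\pm1$ and $w_e>0$. Its *width* is $w_e$ and its *frequency* is $k_e=p_e/w_e$. It is a *peak crease* if $\sigma_e=-1$ and a *valley crease* otherwise. Every slanted crease has a vertex as its upper end. Let $q(c)$ be the mass of the vertical crease that starts at $(c,0)$, or zero if there is none.

A *pair* $\lambda$ consists of a peak crease and a valley crease with the same upper end. Its width $w_\lambda$ is the sum of their widths.

A *pattern* $\pi$ at a vertex $v$ consists of:

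- a slanted crease $e'$ with upper end $v$, which $\pi$ *continues*;
- a slanted crease $e$ with lower end $v$ and $\sigma_e=\sigma_{e'}$, which $\pi$ *produces*;
- nonnegative integers $n_{\pi\lambda}$, which vanish unless $\lambda$ ends at $v$ or vertically below $v$.

We require its *slack* to be nonnegative:

$$\Delta_\pi=w_e-w_{e'}-\sum_\lambda n_{\pi\lambda}w_\lambda\ge0.$$

There are finitely many patterns.

**System P**: Find $\xi_\pi\ge0$ and $y_\lambda\ge0$ such that

$$\sum_{\pi\text{ produces }e}\xi_\pi=k_e\quad\text{for each slanted }e\text{ starting at }b>0,\tag{7}$$

$$\sum_{\pi\text{ continues }e}\xi_\pi+\sum_{\lambda\ni e}y_\lambda=k_e\quad\text{for each slanted }e,\tag{8}$$

$$\sum_\pi n_{\pi\lambda}\xi_\pi\le y_\lambda\quad\text{for each pair }\lambda,\tag{9}$$

$$\sum_{\pi\text{ at abscissa }c}\Delta_\pi\xi_\pi\le q(c)\quad\text{for each }c.\tag{10}$$

The interpretation is as follows. Peaks and valleys travel along creases, and at a vertex each either continues or cancels against one of the opposite kind. One that continues can widen only by absorbing whole canceled pairs, or ledges present in the original traffic.

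### B. The Characterization

We first show that a polyhedral loss function forces a simple form on the source.

*Lemma 4:* Suppose a source $u$ has a polyhedral loss function. Then there are a finite set $V$ and an $\eta>0$ with the following property. Almost surely, $u$ is constant or a step function, with values in $V$, and all its peaks and valleys have width at least $\eta$. Its jumps have finite intensity.

*Proof:* Since $E(u(0)-c)^+$ is piecewise linear, $u$ takes values in a finite set $V$. Fix a midpoint $c$ between consecutive values, at distance $d$ from $V$. Choose $\eta$, common to all such midpoints, so that $\ell(c,b)=\ell(c,0)-kb$ on $[0,\eta]$, where $k$ depends on $c$.

By convexity, $[\Lambda_T(c,0)-\Lambda_T(c,b)]/b$ increases to a limit $K_T$ as $b\downarrow0$. By (2), $EK_T\le kT+1$. Let $H=\{u>c\}\cap[0,T]$. If an optimal family at $b$ has $K$ intervals with union $S$, then

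$$Kb+d\,|S\,\triangle\,H|\le\Lambda_T(c,0)-\Lambda_T(c,b)\le K_Tb.$$

Letting $b\downarrow0$ shows that $H$ is, up to a null set, a union of at most $K_T$ intervals. Hence $u$ is a step function, and the bounded components of $\{u>c\}$ have intensity at most $k$.

Suppose components of length at most $\eta'<\eta$ had intensity $\rho>0$. Using all the other components in (1) would give

$$\ell(c,\eta)\ge\ell(c,0)-k\eta+\rho(\eta-\eta'),$$

a contradiction. Short gaps are excluded in the same way, by bridging them. Every peak is a component, and every valley is a gap, for one of the midpoints. ■

*Theorem 1:*

1) A polyhedral candidate is a loss function if and only if System P has a solution. In that case it is realized by a finite mixture of periodic step sources.
2) An arbitrary candidate is a loss function if and only if it is a pointwise limit, on $b>0$, of polyhedral candidates for which System P has a solution.

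*Proof:* We prove necessity in two steps, and then sufficiency.

*Step 1: The steps of the source follow the creases.* Let $f$ be the loss function of $u_0$. Put $b_0=0$, and let $b_1<b_2<\cdots$ be the heights of the vertices. We construct sources $u_j$ with loss functions $f(c,b_j+b)$.

Given $u_j$, apply Lemma 4. By stationarity, a nonconstant path has jumps arbitrarily far in both directions. Let $z$ interpolate their signs linearly, and let $z=0$ on constant paths. Then $|z'|\le1/\eta$, so for all sufficiently small deterministic $h>0$, the function $u_j+hz'$ has the same jump directions as $u_j$. Lemma 2 gives

$$f(c,b_j+h)=E\,(u_j(0)+hz'(0)-c)^+.$$

By (6), $u_j(0)+hz'(0)$ equals $x_e(b_j)+hx_e'$ with probability $p_e$. Both $u_j(0)$ and $x_e(b_j)$ lie in the finite set $V$. For small $h$, this equality therefore forces $u_j(0)=x_e(b_j)$ and $z'(0)=x_e'$.

On a step, $z'=\sigma/w$. Thus each peak or valley follows a slanted crease $e$ of its own kind and has width $w_e$. Those following $e$ have intensity $p_e/w_e=k_e$. Ledges follow vertical creases.

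Adjacent steps follow different creases, and creases do not meet inside a strip. So no jump reverses before the top of the strip. By Lemma 2, $u_{j+1}=u_j+(b_{j+1}-b_j)z'$ has the required loss function.

*Step 2: Counting the merges.* Each step of $u_{j+1}$ is a union of consecutive steps of $u_j$, whose creases meet at one point. If this point is not a vertex, there is only one constituent and we record nothing. Otherwise, note that peaks and valleys alternate among the constituents.

- A new peak contains one more peak than valleys. Call its first peak the *survivor*, and cancel the remaining peaks and valleys in consecutive pairs. Treat a new valley symmetrically.
- A new ledge contains equally many peaks and valleys. Cancel them in consecutive pairs.
- If the whole path becomes constant, cancel each peak with the next valley.

By induction on $j$, each ledge of $u_j$ at level $c$ decomposes, as a set of times, into ledges of $u_0$ at level $c$ and pairs canceled at vertices of abscissa $c$. Each new peak or valley therefore consists of a survivor, whole pairs canceled at or below its vertex, and ledges of $u_0$. This defines a pattern whose slack is the total length of those ledges.

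Let $\xi_\pi$ be the intensity of pattern $\pi$, and let $y_\lambda$ be the intensity of cancellations of type $\lambda$. All these rules commute with time shifts. We may therefore use the mass transport principle: a shift-invariant assignment between jointly stationary point processes sends and receives the same mass per unit time [13].

Counting peaks and valleys at the two ends of a crease gives (7) and (8). A canceled pair or original ledge is listed in at most one pattern, because afterwards it is part of a larger peak or valley. This gives (9). It also gives (10), since the ledges of $u_0$ at level $c$ occupy a fraction at most $q(c)$ of the time.

*Step 3: Sufficiency.* Given a solution, we construct for each slanted crease $e$ a random *$e$-tree*. It obeys the rules of a merge tree, except that its root has width $w_e$ and level function $x_e$.

A *$\lambda$-tree* is formed by merging trees for the two creases of $\lambda$ at their upper end. Its root is a ledge, and either sign can be obtained by choosing their order.

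If $e$ starts at $b=0$, its tree is a single leaf. Otherwise, choose a pattern $\pi$ producing $e$ with probability $\xi_\pi/k_e$, as (7) permits. Concatenate:

- a tree for the crease that $\pi$ continues;
- $n_{\pi\lambda}$ independent $\lambda$-trees, for each $\lambda$;
- if $\Delta_\pi>0$, a ledge leaf of width $\Delta_\pi$ whose level is the abscissa of the vertex.

Give all these ledges the right-hand sign of the first tree, and merge the pieces successively at the height of the vertex. The recursion is finite because every crease used starts lower than $e$.

Put $\rho_\lambda=y_\lambda-\sum_\pi n_{\pi\lambda}\xi_\pi$, which is nonnegative by (9). Give weight $\rho_\lambda w_\lambda$ to the periodic source of a random $\lambda$-tree. Give the constant source $c$ a weight equal to the difference between the two sides of (10).

Define the *rate* of an object as the sum over $\lambda$ of $\rho_\lambda$ times its expected number of occurrences in a $\lambda$-tree. We claim that $e$-trees have rate $k_e$ and that pattern $\pi$ has rate $\xi_\pi$. Proceed downward through the vertex heights. Suppose the first claim holds for all slanted creases starting at height $\theta$ or above; at the top height there are none. Then patterns at these heights have rates $\xi_\pi$. Pairs at these heights have rates $\rho_\lambda+\sum_\pi n_{\pi\lambda}\xi_\pi=y_\lambda$. By (8), the claim holds for all slanted creases ending at these heights, which completes the induction.

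Consequently, the leaves and the constant sources together place mass $p_e$ at $x_e(0)$ for every crease starting at $b=0$. So the weights sum to one, and the mixture satisfies $\ell(c,0)=f(c,0)$. By (4) and (6), for each $c$ and all but finitely many $b$,

$$\frac{\partial\ell}{\partial b}=\sum_e\sigma_ek_e\mathbf 1\{x_e(b)>c\}=\frac{\partial f}{\partial b},$$

where the sum is over slanted creases at height $b$. Both functions are continuous, so $\ell=f$.

Part 2 follows from Lemma 1, since by (4) finite mixtures of periodic step sources have polyhedral loss functions. ■

### C. Integrality and Complexity

The integers in a pattern have visible consequences. For real $\nu\ge1$, define the candidate

$$f_\nu(c,b)=\max\left\{0,\ \frac{1-c-b}{4},\ \frac{\nu-(2\nu-1)c-b}{4\nu},\ \frac14-c\right\}.$$

*Corollary 1:* The function $f_\nu$ is a loss function if and only if $\nu$ is an integer.

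*Proof:* For integer $\nu$, send $\nu$ unit-length bursts at rate 1, separated by unit gaps, once per period $4\nu$. Formula (4) gives $f_\nu$.

Conversely, let $\nu>1$. One peak crease and one valley crease, both of width 1, end at $(\frac12,\frac12)$. A peak crease of width $2\nu-1$ starts there. There is no vertex below this point, and $q(\frac12)=0$. By (7) and (10), some pattern there has zero slack. Hence $2\nu-1=1+2n$ for an integer $n$. ■

This obstruction survives smoothing. By Lemma 1, there are finitely many allocations and an $\epsilon>0$ such that every source misses $f_{3/2}$ by at least $\epsilon$ at one of them. Otherwise, a limit of loss functions would agree with $f_{3/2}$ on a dense set. Sufficiently close smooth, decreasing, strictly convex approximations of $f_{3/2}$ are therefore also ruled out by their values at these allocations.

*Theorem 2:* With rational data encoded in binary:

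1) Deciding whether a polyhedral candidate, given as a list of affine functions, is a loss function is NP-complete.
2) Deciding whether some source exactly matches a finite table of values $\ell(c_i,b_i)$ is NP-hard, even if all $b_i\in[\frac18,\frac12]$.

*Proof:* System P has polynomially many constraints, and each pattern has polynomial bit length. A basic feasible solution uses polynomially many patterns. Their list is a certificate that can be checked by linear programming, so the first problem is in NP.

We reduce from the NP-complete problem Partition [14]: given positive integers $d_1,\dots,d_n$ with sum $2D$, is there a subset with sum $D$? Let $M=2nD+1$. Let $\tau_1,\dots,\tau_{2n}$ be the numbers $M^{n+1}+M^i$ and $M^{n+1}+M^i+d_i$, for $1\le i\le n$. Their sum is $2S$, where

$$S=nM^{n+1}+\sum_{i=1}^nM^i+D.$$

A multiset of these numbers with sum $S$ has at most $n$ members, so no carries occur in base $M$. It must contain exactly one of the two numbers for each $i$, and thus solves Partition. Conversely, a solution of Partition splits the $\tau$'s into two sets of $n$ numbers, each with sum $S$.

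Put $W=S+1$, $m=\frac12-\frac1{4W}$, $v=(\frac12,\frac14)$, and $v'=(m,\frac12)$. Define $f$ by (6), using a vertical ray of mass 1 above $v'$ and the following segments.

| Segment | Kind | Width | Frequency |
|---|---|---|---|
| From $b=0$ to $v$ | peak | $1$ | $(n+1)/(2W)$ |
| From $b=0$ to $v$, for each $j\le2n$ | valley | $\tau_j-1$ | $1/(4W)$ |
| From $v$ to $v'$ | peak | $W$ | $1/(2W)$ |
| From $b=0$ to $v'$ | valley | $W$ | $1/(2W)$ |

Both $\sum p_e$ and $\sum\sigma_ek_e$ are conserved at $v$ and at $v'$. So $f$ is continuous and has no horizontal kink. All its kinks are convex, and hence $f$ is convex. All segments lie in $0<c<1$, and $f=(m-c)^+$ for $b\ge\frac12$. Thus $f$ is a candidate, and its affine pieces can be listed in polynomial time.

There is no vertex vertically below $v$, and $q(\frac12)=0$. If $f$ is realizable, some pattern at $v$ therefore has zero slack. This says $W=1+\sum_jn_j\tau_j$, which solves Partition.

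Conversely, suppose the $\tau$'s split into two sets as above. For each set, alternate $n+1$ peaks of width 1 with its $n$ valleys of widths $\tau_j-1$, and append a valley of width $W$. Take the initial levels from the feet of the segments. By (4), the equal mixture of these two periodic sources realizes $f$.

For part 2, intersect the cells of $f$ with $[0,1]\times[\frac18,\frac12]$. Tabulate $f$ at the corners and at one interior point of each resulting polygon. A convex function with these values equals $f$ on the rectangle. A loss function with these values then equals $f$ for all $b\ge\frac18$, by its boundary values and because $(m-c)^+\le\ell(c,b)\le\ell(c,\frac12)$ for $b\ge\frac12$. By Lemma 3, $f(c,b+\frac18)$ is then realizable, and the same zero-slack argument solves Partition. The converse is unchanged. ■

## V. Prediction of Loss From Measurements

### A. Extrapolation to Larger Buffers

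Suppose an arbitrager knows $\ell$ for all buffers up to $b_0$. Convexity gives no assurance that more buffer will reduce loss, since

$$\ell(c,\min\{b,b_0\})=\max\{\ell(c,b),\ell(c,b_0)\}$$

is a candidate that agrees with all the data. For actual traffic, such an assurance is available.

*Theorem 3:* Let $\ell$ be a loss function and $\Phi(b)=\int_0^1\ell(c,b)\,dc$.

1) On $b>0$, $\Phi$ is continuously differentiable and $\Phi'$ is concave.
2) For all $c$ and all $b,h,d>0$,

$$\begin{aligned}\ell(c,b+h)\le{}&\ell(c,b)+h\,\ell_b(c,b)+\frac{h^2}{4d}\,\Phi''(b)\\&+\ell(c+d,b)-2\ell(c,b)+\ell(c-d,b),\end{aligned}\tag{11}$$

where $\ell_b$ and $\Phi''$ are left derivatives. The right-hand side thus involves only buffers up to $b$.

*Proof:* First consider a merge tree. With sums over living blocks, (4) gives, away from birth heights,

$$\Phi=\frac1{2T}\sum wx^2,\qquad\Phi'=\frac1T\sum\sigma x,\qquad\Phi''=\frac1T\sum\frac{\sigma^2}{w}.$$

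At a merge, $\Phi'$ is continuous, and $\Phi''$ does not increase by the Cauchy–Schwarz inequality. This proves part 1 for such sources.

Apply the first assertion of Lemma 2 to $u_b$. Together with (5), it gives

$$\ell(c,b+h)\le\frac1T\sum(wy+\sigma h)^+,\qquad y=x_X(b)-c.$$

Checking signs shows that

$$(wy+\sigma h)^+\le wy^++\sigma h\mathbf 1\{y>0\}+\sigma^2(h-w|y|)^+.$$

Since $h\le wd+h^2/(4wd)$, the last term is at most $w(d-|y|)^++\sigma^2h^2/(4wd)$. Now sum over blocks and use

$$(d-|y|)^+=(y-d)^+-2y^++(y+d)^+.$$

For each $c$, this proves (11) for all but finitely many $b$.

Both (11) and $\Phi'''\le0$ are linear inequalities between distributions in $b$. They pass to mixtures and to the bounded pointwise limits supplied by Lemma 1. This proves part 1 in general, and (11) for almost every $b$. Taking limits from the left gives every $b>0$. ■

For example, suppose a source agrees with $f_1$ for $b\le\frac14$. Then $\Phi''(\frac14)=\frac13$. Taking $c=\frac5{12}$, $d=\frac13$, and $h=\frac12$ gives $\ell(\frac5{12},\frac34)\le\frac1{48}$. The best upper bound valid for all candidates with the same data is $\frac1{12}$.

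### B. The Best Guarantee

An arbitrager will have only finitely many measurements. Theorem 2 makes their exact use intractable, but an additive tolerance removes the difficulty.

*Theorem 4:* Let $(c_i,b_i)$, $0\le i\le n$, be rational allocations with $c_i\in[0,1]$ and $0<b_{\min}\le b_i\le b_{\max}$. Let $J_1,\dots,J_n$ be closed rational intervals, and let $\epsilon\in(0,1)$ be rational. Call a source *consistent* if $\ell(c_i,b_i)\in J_i$ for $1\le i\le n$. In time polynomial in the input length, $1/\epsilon$, and $b_{\max}/b_{\min}$, one can either certify that no source is consistent, or compute a number $G$ such that:

1) every consistent source has $\ell(c_0,b_0)\le G+\epsilon$;
2) some source meets every measurement to within $\epsilon$ and has $\ell(c_0,b_0)=G$.

*Proof:* Let $\delta=\epsilon b_{\min}/2$, $N=\lceil4b_{\max}/(\epsilon^2b_{\min})\rceil$, and $T=N\delta$. The error in (3) is then at most $\epsilon$ at all the allocations. It suffices to maximize $\ell(c_0,b_0)$ over mixtures of the $2^N$ slotted sources, with each $J_i$ enlarged by $\epsilon$. We describe these mixtures compactly, using the standard passage from a dynamic program to a linear program [15].

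In the trees of Lemma 3, widths and volumes are multiples of $\delta$, so there are $O(N^2)$ possible blocks. Each positive birth height is first reached when a nonzero jump closes. It therefore has the form

$$\frac{s_Zw_Y-s_Yw_Z}{\sigma_Yw_Z-\sigma_Zw_Y}.$$

All birth heights thus lie in $\Theta=\{\delta i/j: 0\le i\le N^2,\ 1\le j\le N\}$, where $i,j$ are integers.

A *state* $(X,\theta)$ is a block together with the height at which it dies. Root states are ledges of width $T$ with $\theta=\infty$. Other states have width less than $T$ and $\theta\in\Theta$. A *rule* at $(X,\theta)$ does one of two things:

- It declares $X$ a leaf, with birth height $\theta'=0$. This requires $w_X=\delta$ and $s_X\in\{0,\delta\}$.
- It chooses a birth height $\theta'\in\Theta$ with $\theta'\le\theta$, and child states $(Y,\theta')$ and $(Z,\theta')$ whose blocks merge to $X$ at height $\theta'$.

There are $O(N^{10})$ rules. Give each rule $R$ a variable $\zeta_R\ge0$. Require the rules at root states to have total weight one. At every other state, require the total weight of its rules to equal the total weight of rules having it as a child, counted with multiplicity.

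The expected rule counts of a random merge tree built from these rules satisfy the equations. Conversely, given a solution, draw a root rule according to $\zeta$, and expand each state by a rule drawn in proportion to $\zeta$. Induction on decreasing width shows that the expected counts equal $\zeta$. By (4), the resulting mixture has loss function

$$\frac1T\sum_R\zeta_R\,(s_X+\sigma_Xb-w_Xc)^+\,\mathbf 1\{\theta'\le b<\theta\}.$$

This is linear in $\zeta$, so the maximization is a linear program of polynomial size. If it is infeasible, no source is consistent. Otherwise, take $G$ to be its value. ■

For fixed data, tolerance, and buffer range, $G$ is a maximum of loss functions evaluated at $(c_0,b_0)$. It is therefore convex and nonincreasing, so the arbitrager's cost minimization remains convex when $G+\epsilon$ replaces the unknown loss rate.

Theorem 4 is a statement about complexity. The exponent is large and the error is additive, so the program as written is unsuited to very small loss targets.

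## VI. Income Effects

Let $\beta,\gamma>0$ be the prices of bandwidth and buffer. Put $r=\beta/\gamma$ and measure cost by $C=rc+b$. The allocation $(1,0)$ has zero loss, so every positive loss target can be met at a cost below $r$.

The discussion in [1, Sec. V-B] expects the arbitrager to buy less of both resources when the permitted loss rises. One might hope that realizability enforces this. In fact, any Lipschitz demand path in the interior of the possible region occurs.

*Theorem 5:* Let $0<C_0<C_1<r$, and let $\varphi$ be Lipschitz on $[C_0,C_1]$ with $0<\varphi(C)<C/r$. There is a source for which each allocation $(\varphi(C),\,C-r\varphi(C))$ is the unique cheapest way to attain its own loss rate. That loss rate is strictly decreasing in $C$.

*Proof:* Extend $\varphi$ continuously by constants. Choose $\epsilon>0$ with $\epsilon\operatorname{Lip}(\varphi)<1$ and $3\epsilon<\min\{C_0,r-C_1\}$. Draw $U$ uniformly from $[C_0-\epsilon,C_1+\epsilon]$, and draw an independent fair sign. Once per period $T$, send one constant-rate burst with width and volume

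$$w_\pm=r\pm\epsilon,\qquad s_\pm=U\pm\epsilon\varphi(U).$$

We have $0<s_\pm<w_\pm$, so the peak rate bound holds. Take $T>2(r+\epsilon)/\min\varphi$.

By (4), one periodic burst has loss function $T^{-1}\max\{0,\ s-wc-b,\ s-Tc\}$. The last term is negative near the prescribed path. There, in the coordinates $(c,C)$,

$$2T\ell=E(s_+-C-\epsilon c)^++E(s_--C+\epsilon c)^+.$$

The derivative in $c$ at fixed $C$ is

$$\epsilon\left[P(s_->C-\epsilon c)-P(s_+>C+\epsilon c)\right].$$

Both $s_\pm$ are continuous and strictly increasing in $U$. At $c=\varphi(C)$, both probabilities equal $P(U>C)\in(0,1)$, and the derivative passes strictly from negative to positive. By convexity, this point is the unique minimizer of loss at cost $C$.

The derivative in $C$ at this point is $-2P(U>C)<0$. By convexity again, every cheaper allocation has strictly larger loss. Both assertions follow. ■

If $\varphi$ is decreasing, the arbitrager buys more bandwidth when the user tolerates more loss. If $\varphi'>1/r$, it buys more buffer.

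## VII. Conclusion

We have characterized the loss functions of a fluid queue fed by stationary traffic of bounded peak rate. In the polyhedral case, realizability is an explicit packing condition, and deciding it is NP-complete. General loss functions are the limits of the polyhedral ones. This structure gives an arbitrager stronger guarantees from measurements than convexity does, but it does not make demand monotone in the loss target.

Several questions remain. For smooth functions our characterization is by approximation, and a direct criterion would be useful. We have not determined which functions arise from a prescribed number of independent, identically distributed flows. Finally, a version of Theorem 4 with relative error would reach the small loss targets of real-time traffic.
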